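# Learning Latent Bandits in Polynomial Time via Episode Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent bandit, each episode is governed by one of $M$ hidden task types, and an agent adapts to the task by predicting outcomes from the history of the episode. Existing methods for learning this prediction rule need separated types or super-polynomial time. We give an algorithm that, for any latent bandit and any given history-dependent policy, learns the Bayes predictor to total variation error $\varepsilon$. Its running time is polynomial in $M$, the horizon, the numbers of arms and outcomes, and $1/\varepsilon$. It needs no separation, rank or minimum-weight condition, and its training episodes are no longer than the test episode. The algorithm splits episodes into two segments and learns likelihood features on time intervals of increasing length. To stop errors from compounding, we use an expansion that squares the error inherited from shorter intervals. As consequences, we obtain polynomial-time learning of Bayesian lookahead rules, of latent MDPs with chosen starting states, and of the density of any mixture of identity-covariance Gaussians.

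## 1 Introduction

Many interactive systems face a long sequence of short tasks. A recommender, for example, sees each user for a few rounds and must rely on earlier users to interpret the feedback. The episodic latent bandit [1] is a basic model of this situation: every episode draws one of $M$ unknown bandits, whose identity is never revealed. The general method of [1] fits a mixture to moments of order $\min\{2M-1,H\}$, where $H$ is the horizon, and its cost is exponential in that order. Maximum likelihood is the practical alternative, but it is a nonconvex problem with no general running-time guarantee.

We study the computational complexity of learning the *Bayes predictor*, which is the conditional law of the next outcome given the history and the next arm. This is what an agent needs in order to adapt within an episode. It cannot be read off from rollouts, because a long history is almost never seen twice.

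Two difficulties arise: (1) *overlapping types*: an episode need not reveal its type, and the parameters need not be identifiable; (2) *compounding errors*: one can extend a low-dimensional representation of the history by one step and compress it again, but each compression may multiply the error by a polynomial factor. Our key observation is that a larger, still polynomial, dictionary approximates the likelihood on an interval with the *square* of the error on its subintervals. This gain pays for the compression.

We make three contributions.

(1) We give an algorithm that learns the Bayes predictor of an arbitrary latent bandit, along any given adaptive policy, in time polynomial in all parameters (Theorem 1). To our knowledge, this is the first such guarantee without separation or rank conditions.

(2) We develop an analysis in which errors do not compound. A second-order expansion controls small errors, and an observable screening rule removes the histories on which errors could be large.

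(3) We show that Bayesian decision rules with bounded lookahead can be meta-learned in polynomial time, although the policy then depends on the unknown model. We also derive consequences for latent MDPs, product mixtures and Gaussian mixtures.

Our results concern learning and do not solve the optimal planning problem, which is PSPACE-hard for known latent MDPs [5]. The output is an efficiently computable predictor and need not be a mixture. The degree of the polynomial is large, and we have not tried to reduce it.

### 1.1 Related Work

*Latent Bandits and Latent MDPs:* Kwon et al. [1] find a near-optimal policy from $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(M,H)}$ episodes with $A$ arms, given a planning oracle. General latent MDPs require exponentially many episodes in $M$ [2]. Sample-efficient likelihood methods are known for constant $M$ [3] and under separation [4]. Simchowitz et al. [6] study how an estimated prior affects Bayesian algorithms. Low-rank sequence models can be learned efficiently from conditional samples at chosen histories [12, 13], a form of access that we do not have.

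*Mixture Models:* From single samples, the known algorithms for mixtures of $M$ product distributions have an exponent that grows with $M$ [7, 8], and a statistical query lower bound supports this [8]. For identity-covariance Gaussian mixtures, the bounds known to us are quasi-polynomial in general [9]. They are polynomial when the means are separated [10] or lie in a ball of radius $O(\sqrt{\log M})$ [11].

*Techniques:* The closest methods are those of Liu and Li [10] and Diakonikolas and Kane [11], who represent large tensors by repeated extension and projection. We use that architecture for likelihoods. Recovering a subspace from two conditionally independent views is standard [14, 1]. Our whitening step is a regularized form of the Lewis-weight iteration of Cohen and Peng [15], and our dictionary is modeled on the tangent space of a tensor train [16]. The splitting of one Gaussian sample into two is also standard [17].

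## 2 Problem Formulation

This section introduces the model and then the algorithm.

### 2.1 Episodic Latent Bandit Model

There are $A$ arms, $Z\ge2$ outcomes and at most $M$ types. Each episode independently draws a hidden type $m$ with probability $w_m$ and allows at most $H$ pulls. A pull of arm $a$ independently returns outcome $o$ with probability $\mu_m(o\mid a)$. We take $H=2n$; an odd horizon costs one extra pull.

A *step* is a pair $x=(a,o)$, and a history $\tau$ is a string of steps. A *policy* $\rho$ draws the next arm given the past, and $\rho(\tau)$ is the product of its probabilities for the arms in $\tau$. A *predictor* $q$ draws the next outcome given the past and the arm, and $q(\tau)$ is the product of its probabilities for the outcomes in $\tau$. Playing $\rho$ against $q$ produces $\tau$ with probability $\rho(\tau)q(\tau)$. We denote this law by $\rho q$. Over strings of any fixed length,
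$$\sum_\tau \rho(\tau)q(\tau)=1. \tag{1}$$
Mixtures of policies are policies. Using different predictors on consecutive segments gives a predictor.

The likelihoods
$$p_m(\tau)=\prod_i\mu_m(o_i\mid a_i),\qquad p(\tau)=\sum_m w_mp_m(\tau)$$
are predictors, and $p$ is the Bayes predictor. Given a policy $\pi$, we seek a predictor $\hat q$ with $\mathrm{TV}(\pi p,\pi\hat q)\le\varepsilon$ on strings of length $H$.

We access $\pi$ only by sampling its next arm at a given history. Such a call has unit cost, as do real arithmetic and drawing a random number. Symmetric eigendecompositions are treated as exact polynomial-time operations. Norms are Euclidean or operator norms unless marked otherwise.

Real functions $g_1,\dots,g_k$ on strings of lengths $1,\dots,k$ *generate* the predictor
$$q(o\mid\tau,a)=\frac{g_j(\tau,a,o)_+}{\sum_{o'}g_j(\tau,a,o')_+},\qquad j=|\tau|+1,$$
where the uniform distribution is used if the denominator vanishes.

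### 2.2 Learning via Episode Splitting

For $\varepsilon,\delta\in(0,1)$, set
$$D=HM^2AZ,\quad C=\frac{48DMH^4}{\varepsilon^2},\quad \eta=C^{-2},\quad \kappa=\frac{\eta^6}{2M},\quad N=\Big\lceil C^{56}\log\frac{2C^4}{\delta}\Big\rceil .$$
Every empirical average below uses $N$ fresh samples.

The *restarted policy* $\pi_s$ first runs $\pi$ for $s$ pulls in a separate, fresh episode and obtains a history $\sigma$. In the current episode it then acts as $\pi$ would after $\sigma$. Thus
$$\pi_s(\tau)=\sum_{|\sigma|=s}\pi(\sigma)p(\sigma)\pi(\tau\mid\sigma). \tag{2}$$

An *interval* is a set $I=(s,t]=\{s+1,\dots,t\}$ contained in $(0,n]$ or in $(n,H]$. On strings $\tau=x_{s+1}\cdots x_t$ we construct features $f_I(\tau)\in\mathbb R^M$, tests $z_I(\tau)\in\mathbb R^M$, a predictor $q_I$, and a set $\mathcal G_I$ of good strings. A function indexed by $J\subseteq I$ is evaluated on the substring $\tau_J$. For the empty interval, $f_\emptyset=z_\emptyset=e_1$, $q_\emptyset=1$, and the empty string is good.

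We process the nonempty intervals in order of increasing length, with four steps each.

*Expansion:* Let $\mathcal B_I$ consist of the strings with $\tau_J\in\mathcal G_J$ for all proper subintervals $J$ of $I$. Let $e_x\in\mathbb R^{AZ}$ be the indicator vector of the step $x$. On $\mathcal B_I$, the dictionary $F_I(\tau)$ is the concatenation of the vectors
$$f_{(s,h-1]}\otimes e_{x_h}\otimes f_{(h,t]}\quad(s<h\le t),\qquad f_{(s,h]}\otimes f_{(h,t]}\quad(s<h<t),$$
padded with zeros to dimension $D$. Outside $\mathcal B_I$, set $F_I=0$. Define also
$$R_I=\sum_{s<h\le t}q_{(s,h-1]}\,q_{(h,t]}+\sum_{s<h<t}q_{(s,h]}\,q_{(h,t]} .$$
Each term of the first sum is $Z$ times a predictor whose outcome at step $h$ is uniform. Each term of the second sum is a predictor. Hence, for every policy $\rho$,
$$\sum_\tau\rho(\tau)R_I(\tau)=r_I:=|I|Z+|I|-1\le D. \tag{3}$$
We can sample from $\pi_sR_I/r_I$ by playing $\pi_s$ against a randomly chosen term.

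*Whitening:* For positive definite $V$, let
$$T(V)=\eta^4\,\mathrm{Id}+\sum_\tau\pi_s(\tau)\frac{F_I(\tau)F_I(\tau)^\top}{\|V^{-1/2}F_I(\tau)\|},$$
with $0/0=0$. Starting from $\mathrm{Id}$, apply this map $\lceil C\rceil$ times, each time estimating the sum by importance sampling from $\pi_sR_I/r_I$. With the final matrix $V$, set
$$u_I=V^{-1/2}F_I,\qquad \psi_I=u_I/\|u_I\| .$$

*Compression:* Run $\pi_s$ twice within one episode, for $|I|$ pulls each and with independent auxiliary histories. Call the two strings $X,X'$. Average the symmetric part of $\psi_I(X)\psi_I(X')^\top$ over episodes. Let $U\in\mathbb R^{D\times M}$ contain orthonormal eigenvectors for its $M$ largest eigenvalues, and set
$$f_I=U^\top u_I,\qquad z_I=U^\top\psi_I .$$

*Screening:* Let $\bar c_I$ be the average of $z_I$ over runs of $\pi_s$, and put $g_I=\langle\bar c_I,f_I\rangle$. Let $q_I$ be the predictor generated by $g_{(s,s+1]},\dots,g_{(s,t]}$. Finally, set
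$$\mathcal G_I=\{\tau\in\mathcal B_I:\ R_I(\tau)+\|u_I(\tau)\|\le Cq_I(\tau)\}. \tag{4}$$

Once all intervals are processed, we join the two halves.

*Output:* For each $t\le H$, let $J=(0,\min\{t,n\}]$ and $J'=(n,t]$, which is empty if $t\le n$. Within one episode, run $\pi_0$ for $|J|$ pulls and then $\pi_n$ for $|J'|$ pulls, obtaining $X,X'$. Let $\Gamma_t$ be the average of $z_J(X)z_{J'}(X')^\top$. Define $\hat g_t=f_J^\top\Gamma_tf_{J'}$ on $\mathcal G_J\times\mathcal G_{J'}$, and $\hat g_t=0$ elsewhere. Output the predictor $\hat q$ generated by $\hat g_1,\dots,\hat g_H$ and the set $\mathcal G=\mathcal G_{(0,n]}\times\mathcal G_{(n,H]}$.

The analysis must answer three questions. How well does the dictionary represent the likelihoods? How much accuracy does compression lose? How often does screening remove a real history?

## 3 Performance Analysis of Offline Learning

Call type $m$ *heavy* if $w_m\ge\eta^2/M$, and *light* otherwise. The light types have total weight at most $\eta^2$. For every type and every $I=(s,t]$, define
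$$c_{m,I}=\sum_\tau\pi_s(\tau)p_m(\tau)z_I(\tau).$$
By construction,
$$\|c_{m,I}\|\le1,\qquad \|f_I\|\le Cq_I\ \text{ on }\mathcal G_I,\qquad \|F_I\|\le C^2R_I. \tag{5}$$
We call $I$ *accurate* if
$$|p_m(\tau)-\langle c_{m,I},f_I(\tau)\rangle|\le\eta\,q_I(\tau)\qquad\text{for all heavy }m\text{ and all }\tau\in\mathcal G_I. \tag{6}$$
The empty interval is accurate. We will show that every interval is accurate, with the same $\eta$.

Let $\mathcal E$ be the event that every empirical average in the algorithm is within $\kappa\eta^4/8$ of its mean given the earlier samples. Appendix E shows that $\mathbb P(\mathcal E)\ge1-\delta$.

### 3.1 Error of the Dictionary: A Second-Order Expansion

Extending the features of $(s,t-1]$ by one step would preserve an error of order $\eta$. That error is a sum of local defects, each multiplied by the likelihood of a suffix. Replacing each suffix likelihood by its own approximation leaves only products of two errors.

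**Lemma 1.** *Suppose that all proper subintervals of $I$ are accurate. For each heavy $m$ there is $W_m\in\mathbb R^D$ with $\|W_m\|\le\sqrt D$ and*
$$|p_m(\tau)-\langle W_m,F_I(\tau)\rangle|\le\eta^2R_I(\tau)\qquad\text{for all }\tau\in\mathcal B_I .$$

### 3.2 Errors of Whitening and Compression

The dictionary may be badly conditioned. Whitening supplies bounded functions $\psi_I$ whose expectations recover the coefficients of a likelihood.

**Lemma 2.** *On $\mathcal E$, the matrix $V$ computed for $I=(s,t]$ satisfies $\eta^4\mathrm{Id}\preceq V\preceq4D^2C^4\mathrm{Id}$. Moreover,*
$$\Big\|\eta^4V^{-1}+\sum_\tau\pi_s(\tau)\psi_I(\tau)u_I(\tau)^\top-\mathrm{Id}\Big\|\le\kappa,\qquad \sum_\tau\pi_s(\tau)\|u_I(\tau)\|\le2D .$$

The two segments of an episode are independent given the type, so their cross moment has rank at most $M$. This is why compression retains the coefficients of every heavy type.

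**Lemma 3.** *On $\mathcal E$, every nonempty interval $I=(s,t]$ is accurate and satisfies*
$$\sum_{\tau\in\mathcal B_I}\pi_s(\tau)\,|g_I(\tau)-p(\tau)|\le\eta. \tag{7}$$

### 3.3 Upper Bound on the Screened Probability

If a string has a screened proper substring, both its dictionary and its tests vanish. Such strings therefore cause no error in the recovered coefficients, and it is enough to add up the probabilities of being screened.

**Lemma 4.** *On $\mathcal E$, we have $\mathbb P_{\pi p}(\tau\notin\mathcal G)\le\varepsilon/2$.*

### 3.4 Summary of Main Results

These estimates combine to give the following theorem.

**Theorem 1.** *For every latent bandit with at most $M$ types and every policy $\pi$, the algorithm uses $\mathrm{poly}(M,A,Z,H,1/\varepsilon,\log(1/\delta))$ time and episodes, each with at most $H$ pulls. The conditional probabilities of $\hat q$ and membership in $\mathcal G$ are computable in polynomial time. With probability at least $1-\delta$,*
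$$\mathrm{TV}(\pi p,\pi\hat q)\le\varepsilon,$$
*and, simultaneously for all policies $\rho$,*
$$\mathrm{TV}(\rho p,\rho\hat q)\le\frac\varepsilon2+\mathbb P_{\rho p}(\tau\notin\mathcal G). \tag{8}$$

We comment on three aspects of this result.

**Role of the Second-Order Expansion.** Whitening and compression lose a factor of at most $4DC$. With one-step extension, the resulting error bound would grow exponentially in $H$. Lemma 1 replaces the recursion by $\eta\mapsto4DC\eta^2$, which is stable for an inverse-polynomial $\eta$.

**Impact of Rare and Similar Types.** The algorithm never assigns an episode to a type. The analysis of a heavy type uses the other types only through the rank bound $M$. Hence no gap between parameters, weights or eigenvalues is needed.

**Impact of the Policy.** The policy $\pi$ determines which histories are learned. By (8), the predictor remains valid under any other policy that usually stays in $\mathcal G$. Leaving $\mathcal G$ is an event that the agent can observe.

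## 4 Online Adaptation and Further Consequences

A Bayesian agent chooses arms from its predictions, so its policy is unknown until the model has been learned. Applying Theorem 1 one step at a time resolves this circularity.

**Lookahead rules:** A *depth-$\ell$ rule* is a polynomial-time randomized procedure for choosing the next arm. Its input is the history $\tau$ and a table of the outcome laws $p(\cdot\mid\tau,\alpha)$ for all arm sequences $\alpha$ of length $\min\{\ell,H-|\tau|\}$. Examples are the greedy and softmax rules based on posterior mean rewards, and depth-$\ell$ expectimax. The distance between two tables is their largest total variation distance over $\alpha$. The rule is *$L$-Lipschitz* if its arm distribution changes, in total variation, by at most $L$ times this distance.

**Proposition 1.** *For any depth-$\ell$ rule, one can construct in time $\mathrm{poly}(M,(AZ)^\ell,H,1/\varepsilon,\log(1/\delta))$ a policy $\hat\pi$ that runs the rule on estimated tables. With probability at least $1-\delta$, at every step the expected distance under $\hat\pi p$ between the estimated and true tables is at most $\varepsilon$. If the rule is $L$-Lipschitz, then $\hat\pi p$ is within $LH\varepsilon$ in total variation of the law obtained with the true tables.*

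**Latent MDPs and product mixtures:** A tabular MDP with finitely many reward values is a bandit whose arms are triples of step, state and action. Its outcomes are pairs of reward and next state. Every MDP policy is then an adaptive bandit policy.

**Corollary 1.** *The following can be done to total variation error $\varepsilon$, with probability at least $1-\delta$, in time polynomial in the size of the model, $1/\varepsilon$ and $\log(1/\delta)$.*

*(a) Learn a predictor for the trajectories of a given policy in a mixture of $M$ tabular MDPs with a fixed initial state. Each training task must allow two trajectory segments, of total length at most $H$, started from steps and states chosen by the learner.*

*(b) Learn the joint law of two samples drawn independently from the same hidden component of a mixture of $M$ product distributions on $[Z]^d$, given independent such pairs.*

**Gaussian mixtures:** A Gaussian sample can be split into two conditionally independent samples, so ordinary independent data suffice in this case.

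**Corollary 2.** *Let $h$ be the density of any mixture of $M$ Gaussians with identity covariance in $\mathbb R^d$. From independent samples, one can construct in time $\mathrm{poly}(M,d,1/\varepsilon)$ a nonnegative function $\hat h$, computable in polynomial time, such that $\|\hat h-h\|_{L^1}\le\varepsilon$ with probability at least $0.9$.*

## 5 Conclusions

The Bayes predictor of an arbitrary latent bandit can be learned in polynomial time along any given policy. Two segments of an episode determine the relevant subspace, and a second-order expansion keeps the error fixed as the intervals grow. We leave open whether one polynomial-time exploration phase can produce a predictor that is accurate for all policies, and whether the chosen starting states in Corollary 1(a) can be dispensed with.

## References

[1] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. NeurIPS, 2022. arXiv:2210.03528.

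[2] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021. arXiv:2102.04939.

[3] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

[4] F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.

[5] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. IISE Transactions, 2021.

[6] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.

[7] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. SIAM Journal on Computing, 2008.

[8] S. Chen, A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. STOC, 2019.

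[9] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[10] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[11] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[12] G. Mahajan, S. Kakade, A. Krishnamurthy, C. Zhang. Learning hidden Markov models using conditional samples. COLT, 2023.

[13] A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC, 2025.

[14] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.

[15] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[16] S. Holtz, T. Rohwedder, R. Schneider. On manifolds of tensors of fixed TT-rank. Numerische Mathematik, 2012.

[17] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. Journal of the American Statistical Association, 2025.

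## A Proof of Lemma 1

Fix a heavy $m$ and $\tau\in\mathcal B_I$. Write $P_J=p_m(\tau_J)$, $\hat P_J=\langle c_{m,J},f_J(\tau_J)\rangle$ and $b_h=\mu_m(o_h\mid a_h)$. For $s<h<t$, define the defect
$$\Delta_h=\hat P_{(s,h-1]}\,b_h-\hat P_{(s,h]} .$$
Since $P_{(s,h]}=P_{(s,h-1]}b_h$ and $0\le b_h\le1$, property (6) gives
$$|\Delta_h|\le\eta\,\big(q_{(s,h-1]}+q_{(s,h]}\big). \tag{9}$$
Next,
$$\Delta_hP_{(h,t]}=\hat P_{(s,h-1]}P_{(h-1,t]}-\hat P_{(s,h]}P_{(h,t]} .$$
Summing over $h$ and using $\hat P_\emptyset=1$, we obtain
$$P_I=\hat P_{(s,t-1]}\,b_t+\sum_{s<h<t}\Delta_hP_{(h,t]}. \tag{10}$$

Regard $\mu_m$ as a vector in $\mathbb R^{AZ}$, so that $\|\mu_m\|^2\le A$. Let $W_m$ be the concatenation of
$$c_{m,(s,h-1]}\otimes\mu_m\otimes c_{m,(h,t]}\quad(s<h\le t),\qquad -\,c_{m,(s,h]}\otimes c_{m,(h,t]}\quad(s<h<t),$$
padded with zeros. It does not depend on $\tau$, and $\|W_m\|^2\le n(A+1)\le D$. By construction,
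$$\langle W_m,F_I(\tau)\rangle=\hat P_{(s,t-1]}\,b_t+\sum_{s<h<t}\Delta_h\hat P_{(h,t]} .$$
Subtract this from (10), and apply (9) and the accuracy of $(h,t]$:
$$|P_I-\langle W_m,F_I(\tau)\rangle|\le\eta^2\sum_{s<h<t}\big(q_{(s,h-1]}+q_{(s,h]}\big)q_{(h,t]}\le\eta^2R_I(\tau).\qquad\square$$

## B Proof of Lemma 2

Let $K=DC^2$, and denote the iterates by $V_0=\mathrm{Id},V_1,\dots$. If $\|V_k\|\le4K^2$, then by (3) and (5) each importance-sampling summand is positive semidefinite with norm
$$\frac{r_I}{R_I}\,\frac{\|F_I\|^2}{\|V_k^{-1/2}F_I\|}\le\frac{r_I}{R_I}\,\|F_I\|\,\|V_k\|^{1/2}\le2K^2. \tag{11}$$
By induction, all $V_k$ and $T(V_k)$ lie between $\eta^4\mathrm{Id}$ and $4K^2\mathrm{Id}$. This part does not require $\mathcal E$.

We follow the contraction argument of [15]. Let $\mathsf d(V,V')$ be the least $b\ge0$ with $e^{-b}V\preceq V'\preceq e^bV$. This is a metric. If $\mathsf d(V,V')=b$, the denominators in $T(V)$ and $T(V')$ are within a factor $e^{b/2}$ of each other. Therefore
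$$\mathsf d(T(V),T(V'))\le\tfrac12\,\mathsf d(V,V').$$

On $\mathcal E$ we have $\|V_{k+1}-T(V_k)\|\le\kappa\eta^4/8$. Both matrices dominate $\eta^4\mathrm{Id}$, so $\mathsf d(V_{k+1},T(V_k))\le\kappa/8$. For $\mathsf d_k=\mathsf d(V_k,T(V_k))$, the triangle inequality gives
$$\mathsf d_{k+1}\le\frac\kappa8+\frac12\Big(\mathsf d_k+\frac\kappa8\Big),\qquad\text{hence}\qquad \mathsf d_k\le2^{-k}\mathsf d_0+\frac{3\kappa}8 .$$
Here $\mathsf d_0\le\log(4K^2/\eta^4)\le C$, $\kappa/8\ge C^{-13}$ and $C\ge3072$. Thus $\mathsf d_k\le\kappa/2$ for $k=\lceil C\rceil$, and the final $V$ satisfies
$$\|V^{-1/2}T(V)V^{-1/2}-\mathrm{Id}\|\le e^{\kappa/2}-1\le\kappa .$$
This is the first inequality in the lemma, because $V^{-1/2}T(V)V^{-1/2}=\eta^4V^{-1}+\sum_\tau\pi_s\psi_Iu_I^\top$. Taking traces gives $\sum_\tau\pi_s\|u_I\|\le(1+\kappa)D\le2D$. $\square$

## C Proof of Lemma 3

We use induction on $|I|$, so that Lemma 1 applies to $I$. For every type, let
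$$y_m=\sum_\tau\pi_s(\tau)p_m(\tau)\psi_I(\tau).$$
Then $c_{m,I}=U^\top y_m$.

(1) *Recovery of the coefficients.* Let $m$ be heavy. The function $\psi_I$ has norm at most one and vanishes outside $\mathcal B_I$. Also, $\langle W_m,F_I\rangle=\langle V^{1/2}W_m,u_I\rangle$. Lemma 1 and (3) therefore give
$$\Big\|y_m-\Big(\sum_\tau\pi_s\psi_Iu_I^\top\Big)V^{1/2}W_m\Big\|\le D\eta^2 .$$
By Lemma 2,
$$\begin{aligned}\|y_m-V^{1/2}W_m\|&\le D\eta^2+\big(\eta^4\|V^{-1/2}\|+\kappa\|V^{1/2}\|\big)\|W_m\|\\&\le D\eta^2+(\eta^2+2\kappa DC^2)\sqrt D\ \le\ 3D\eta^2 .\end{aligned} \tag{12}$$

(2) *Compression.* The two runs are independent given the type, so
$$G:=\mathbb E[\psi_I(X)\psi_I(X')^\top]=\sum_m w_my_my_m^\top .$$
This matrix has rank at most $M$, and its symmetric estimate $\hat G$ satisfies $\|\hat G-G\|\le\kappa$. By Weyl's inequality, the $(M+1)$-st largest eigenvalue of $\hat G$ is at most $\kappa$. Every unit vector $v$ orthogonal to the columns of $U$ thus satisfies $w_m\langle v,y_m\rangle^2\le v^\top Gv\le2\kappa$. For heavy $m$ this yields
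$$\|y_m-UU^\top y_m\|\le\sqrt{2\kappa M/\eta^2}=\eta^2. \tag{13}$$

(3) *Accuracy.* We have $\langle c_{m,I},f_I\rangle=\langle UU^\top y_m,u_I\rangle$. Combining Lemma 1 with (12) and (13) shows that, for heavy $m$,
$$|p_m-\langle c_{m,I},f_I\rangle|\le4D\eta^2\,(R_I+\|u_I\|)\qquad\text{on }\mathcal B_I. \tag{14}$$
On $\mathcal G_I$, definition (4) bounds the right side by $4DC\eta^2q_I\le\eta q_I$. Hence $I$ is accurate.

(4) *The mixture likelihood.* By (3) and Lemma 2,
$$\sum_\tau\pi_s(R_I+\|u_I\|)\le3D. \tag{15}$$
Write
$$g_I-p=\sum_mw_m\big(\langle c_{m,I},f_I\rangle-p_m\big)+\Big\langle\bar c_I-\sum_mw_mc_{m,I},\,f_I\Big\rangle,$$
and sum absolute values against $\pi_s$ over $\mathcal B_I$. The heavy types contribute at most $12D^2\eta^2$ by (14) and (15). The light types contribute at most $\eta^2(2D+1)$, and the last term contributes at most $2D\kappa$. The total is at most $17D^2\eta^2\le\eta$. $\square$

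## D Proof of Lemma 4

We first show that normalization does not lose much probability on retained strings.

**Lemma D.1.** *Let $\rho$ be a policy. For $j\le k$, suppose that $g_j$ vanishes outside a set $\mathcal S_j$ and that $\sum_{\tau\in\mathcal S_j}\rho(\tau)|g_j(\tau)-p(\tau)|\le\xi$. Let $q$ be generated by $g_1,\dots,g_k$. For $0<\gamma\le1/2$,*
$$\mathbb P_{\rho p}\big(\tau_{1:j}\in\mathcal S_j\text{ for all }j\le k,\ \text{ and }\ q(\tau)<(1-2k\gamma)p(\tau)\big)\le\frac{2k\xi}{\gamma}.$$

*Proof.* Let $E_j=|g_j-p|\mathbf 1_{\mathcal S_j}$. By Markov's inequality, each of the events
$$E_j(\tau_{1:j})>\gamma\,p(\tau_{1:j}),\qquad \sum_oE_j(\tau_{1:j-1},a_j,o)>\gamma\,p(\tau_{1:j-1})$$
has probability at most $\xi/\gamma$. For the second event, we use that $\rho(\tau_{1:j-1},a_j,o)$ does not depend on $o$.

Suppose that none of these events occurs and that all prefixes are retained. Since $(g_j)_+\le p+E_j$ everywhere, the denominator defining $q$ at step $j$ is at most $(1+\gamma)p(\tau_{1:j-1})$. The numerator is at least $(1-\gamma)p(\tau_{1:j})$, which is almost surely positive. Multiplying over $j$ gives
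$$q(\tau)\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^kp(\tau)\ge(1-2k\gamma)p(\tau).\qquad\square$$

Now fix $I=(s,t]$ and let $\mathcal D_I=\mathcal B_I\setminus\mathcal G_I$. Apply Lemma D.1 with $\rho=\pi_s$, $\mathcal S_j=\mathcal B_{(s,s+j]}$, $\xi=\eta$ and $\gamma=1/(2H)$. Its hypothesis is (7). Every prefix of a string in $\mathcal B_I$ is retained, and $|I|\le H/2$, so
$$\mathbb P_{\pi_sp}(\tau\in\mathcal B_I,\ q_I<p/2)\le2H^2\eta .$$
Any string in $\mathcal D_I$ with $q_I\ge p/2$ has $R_I+\|u_I\|>Cp/2$. By (15), this has probability at most $6D/C$. Therefore
$$\mathbb P_{\pi_sp}(\mathcal D_I)\le2H^2\eta+\frac{6D}C\le\frac{12D}C=\frac{\varepsilon^2}{4MH^4}. \tag{16}$$

It remains to transfer this bound to a real episode, in which the prefix and the segment share a type. Let $\beta_m=\mathbb P_{\pi_sp_m}(\mathcal D_I)$. Since $w_mp_m(\sigma)\le p(\sigma)$, formula (2) gives
$$w_m\,\mathbb P_{\pi p_m}(\tau_I\in\mathcal D_I)\le\min\{w_m,\beta_m\}\le\sqrt{w_m\beta_m}.$$
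By Cauchy–Schwarz and (16),
$$\mathbb P_{\pi p}(\tau_I\in\mathcal D_I)\le\Big(M\sum_mw_m\beta_m\Big)^{1/2}\le\frac{\varepsilon}{2H^2}.$$
If $\tau\notin\mathcal G$, then a minimal interval $I$ with $\tau_I\notin\mathcal G_I$ has $\tau_I\in\mathcal D_I$. A union bound over the $n(n+1)\le H^2$ nonempty intervals completes the proof. $\square$

## E Proof of Theorem 1

(1) *Probability of $\mathcal E$.* The algorithm computes at most $C^2$ averages, each with at most $D^2\le C^2$ entries. Given the earlier samples, the summands of each average are independent and identically distributed. Their entries are bounded by $2K^2$, where $K=DC^2$, by (11) and $\|z_I\|\le\|\psi_I\|\le1$. Entrywise accuracy $b=\kappa\eta^4/(8D)$ suffices, and
$$8K^4/b^2=2048\,D^6M^2C^{48}\le C^{56}.$$
By Hoeffding's inequality, one entry fails with probability at most $2\exp(-Nb^2/(8K^4))\le\delta/C^4$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

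(2) *Running time.* We must check that the recursive definitions can be evaluated efficiently. Given $\tau$, let $\tau_J^o$ denote $\tau_J$ with its last outcome replaced by $o$. Tabulate all quantities indexed by $J$ at the strings $\tau_J^o$, in order of increasing $|J|$. There are at most $H^2Z$ such strings.

Every nonempty proper substring of $\tau_J^o$ is an earlier entry of the table. The earlier entries thus determine membership in $\mathcal B_J$ and the values of $F_J,R_J,u_J,f_J,z_J,g_J$. The values $g_J(\tau_J^o)$ for all $o$ then determine $q_J$ and membership in $\mathcal G_J$.

Every evaluation and every simulated step therefore takes polynomial time. The algorithm performs polynomially many of them. Each episode uses at most $H$ pulls because intervals have length at most $n$.

(3) *Accuracy.* Work on $\mathcal E$. Fix a policy $\rho$ and a time $t$, and let $J,J'$ be as in the output step. On $\mathcal S_t=\mathcal G_J\times\mathcal G_{J'}$, write $\hat P_m=\langle c_{m,J},f_J\rangle$ and $\hat P'_m=\langle c_{m,J'},f_{J'}\rangle$. For heavy $m$, (5) and (6) give
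$$|\hat P_m\hat P_m'-p_m(\tau)|\le\eta C\,q_Jq_{J'}+\eta\,p_m(\tau_J)\,q_{J'} .$$
For light $m$, the same difference is at most $C^2q_Jq_{J'}+p_m(\tau)$. By conditional independence of the two runs, $\|\Gamma_t-\sum_mw_mc_{m,J}c_{m,J'}^\top\|\le\kappa$. Summing against $\rho$ and using (1), we obtain
$$\sum_{\tau\in\mathcal S_t}\rho(\tau)|\hat g_t(\tau)-p(\tau)|\le\eta(C+1)+\eta^2(C^2+1)+\kappa C^2\le\frac2C=:\xi .$$

Every prefix of a string in $\mathcal G$ lies in the corresponding $\mathcal S_t$. Lemma D.1 with $\gamma=\sqrt\xi$ yields
$$\mathrm{TV}(\rho p,\rho\hat q)=\mathbb E_{\rho p}\Big[\Big(1-\frac{\hat q(\tau)}{p(\tau)}\Big)_+\Big]\le\mathbb P_{\rho p}(\tau\notin\mathcal G)+4H\sqrt{2/C}.$$
The last term is at most $\varepsilon/2$, which proves (8). Taking $\rho=\pi$ and applying Lemma 4 proves the remaining claim. $\square$

## F Proof of Proposition 1

Suppose that the first $t$ steps of $\hat\pi$ have been defined. Apply Theorem 1 to the policy that follows these steps and then pulls uniformly random arms, with accuracy $\varepsilon/(2A^\ell)$ and failure probability $\delta/H$. Use the resulting predictor to form the table at step $t+1$. Evaluating a predictor does not call the policy on which it was trained, so the costs do not compound across stages.

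For any joint laws $P,Q$ and any conditioning variable $Y$,
$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid Y),Q(\cdot\mid Y)\big)\le2\,\mathrm{TV}(P,Q).$$
Take $Y=(\tau,\alpha)$, where $\tau$ consists of the first $t$ steps and $\alpha$ of the next $\min\{\ell,H-t\}$ arms. Since $\alpha$ is uniform and independent of $\tau$, the maximum over $\alpha$ is at most $A^\ell$ times the average. This gives the bound on the tables.

For an $L$-Lipschitz rule, couple the runs with true and estimated tables until their arms first differ. The probability that this first happens at any given step is at most $L\varepsilon$. Summing over the $H$ steps completes the proof. $\square$

## G Proofs of Corollaries 1 and 2

**Corollary 1.** For (a), use the encoding in Section 4. A run of $\pi_s$ is a trajectory segment that starts at the step and state where the auxiliary history ended. The algorithm uses at most two such segments per task, of total length at most $H$.

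For (b), take the $d$ coordinates as arms, let $H=2d$, and let $\pi$ pull $1,\dots,d,1,\dots,d$. No episode of the algorithm pulls an arm more than twice. Each episode can therefore be answered from one pair of samples. In both cases Theorem 1 applies. $\square$

**Corollary 2.** Let $X\sim h$, and let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be independent of $X$, with density $\varphi$. Set $Y=X+\zeta$ and $Y'=X-\zeta$. Given a component with mean $\theta_m$, these vectors are jointly Gaussian and uncorrelated. They are thus independent with law $\mathcal N(\theta_m,2\,\mathrm{Id})$, which is a product distribution. The joint density $P$ of $(Y,Y')$ satisfies
$$2^dP(x+\zeta,x-\zeta)=h(x)\varphi(\zeta). \tag{17}$$

(1) *Discretization.* Put $\alpha=\varepsilon/100$ and $\Delta=\alpha/d$, and partition each coordinate into cells of length $\Delta$. Averaging a univariate density $v$ over cells changes it by at most $\Delta\|v'\|_{L^1}$ in $L^1$. For a Gaussian of variance two, $\|v'\|_{L^1}<1$. Summing over the $2d$ coordinates and averaging over components, we find that cell averaging changes $P$ by at most $2\alpha$.

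(2) *A finite alphabet.* By Chebyshev's inequality, in each coordinate all but $\Delta$ of the mass lies in at most $L_0=M(2\sqrt{2/\Delta}/\Delta+2)$ cells. Draw $N_0=\lceil L_0/\Delta\rceil$ pilot copies of $Y$. In each coordinate, keep the cells that they hit and merge the others into a symbol $\bot$.

Since $b(1-b)^{N_0}\le1/N_0$ for $b\in[0,1]$, the expected mass of $\bot$ in one coordinate is at most $\Delta+L_0/N_0\le2\Delta$. The expected probability that a pair contains $\bot$ is thus at most $4\alpha$. The alphabet has size at most $N_0+1$, which is polynomial.

(3) *Estimation.* Apply Corollary 1(b) to fresh discretized pairs, with accuracy and failure probability both equal to $\alpha$. The expected $\ell_1$ error is at most $4\alpha$. Define $\hat P$ by spreading the estimated probability of each kept product cell uniformly over that cell, and set $\hat P=0$ elsewhere. The three errors together give $\mathbb E\|\hat P-P\|_{L^1}\le10\alpha$.

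Finally, draw and fix one fresh $\zeta\sim\mathcal N(0,\mathrm{Id})$, and output
$$\hat h(x)=\frac{2^d\hat P(x+\zeta,x-\zeta)}{\varphi(\zeta)} .$$
By (17) and a change of variables, $\mathbb E_\zeta\|\hat h-h\|_{L^1}=\|\hat P-P\|_{L^1}$. Hence $\mathbb E\|\hat h-h\|_{L^1}\le\varepsilon/10$, and Markov's inequality completes the proof. $\square$
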